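# The Optimal Rate of Direct Model Compression for Decentralized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodes in a decentralized system can save bandwidth in two ways. They can compress their models *directly*, or they can keep *replicas* of their neighbors' models and exchange compressed corrections. Tang et al. (2018) observed that the plain direct method does not converge, and turned to replicas. Later work made direct methods converge at the rate $T^{-1/3}$ on non-convex problems. We ask: *how fast can direct compression be?*

We show that the optimal squared gradient norm after $T$ rounds is
$$\Theta\big((L^3\Delta\zeta\tilde\sigma^2/T)^{2/5}\big),$$
where $L$ is the smoothness, $\Delta$ the initial gap, $\zeta$ the heterogeneity and $\tilde\sigma^2$ the compression variance. For large $T$, our algorithm attains this bound on every connected graph with a universal constant. The matching lower bound holds for every preset schedule of step sizes and mixing matrices that treats the nodes symmetrically, even on the complete graph. We also give a counterexample to the convergence theorem for the extrapolation method of Tang et al. Despite its replicas, that method is slower than ours in the worst case.

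## 1 Introduction

The simplest way to compress decentralized training is to compress each model just before it is sent. A node then stores only its own model, and it can change neighbors without any set-up. Tang et al. [1] showed that inserting such a compressor into decentralized parallel SGD (D-PSGD) leaves an error that does not vanish. They proposed two methods with replicas, difference compression (DCD-PSGD) and extrapolation compression (ECD-PSGD), and stated rates of roughly $1/\sqrt{nT}$ for both.

Their negative observation concerns one update rule. A direct method could also vary its weights over time, use negative weights, subtract its own compressed message, or alternate long phases of computation and communication. This paper determines what these freedoms can achieve together.

**Problem Formulation.** There are $n\ge2$ nodes on a connected graph. Starting from $x=0$, they seek a stationary point of
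$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^N .$$
In each of $T$ rounds, a node may compute one stochastic gradient and broadcast one compressed copy of its model.

**Summary of Technical Contributions.**

- We improve the rate of direct compression from $T^{-1/3}$ to $T^{-2/5}$ and remove the graph from the leading term (Theorem 1, Corollary 2).
- We prove that no symmetric direct method does better, up to a universal constant (Theorem 3). This is the main result.
- We prove that $T^{-1/3}$ is a barrier for symmetric methods that give all compressed messages nonnegative weights, as the earlier methods do (Theorem 4).
- We show that ECD-PSGD cannot beat $T^{-1/3}$. With the step size prescribed in [1], its error can grow like $\log T$ (Proposition 5).

**Definitions and notations.**

- $X_t\in\mathbb R^{N\times n}$ has the local models $x_t^{(i)}$ as columns, $\bar x_t$ is their average, and $X_1=0$.
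- $G_t$ is the matrix of stochastic gradients at $X_t$. The compressor $C$ acts column by column.
- $J=\mathbf 1\mathbf 1^\top/n$, and $|A|=\|A\|_F/\sqrt n$ for a matrix with $n$ columns.
- $\|\cdot\|$ is the Euclidean or operator norm, and $\lesssim$ hides a universal constant.

## 2 Related work

**Methods with replicas.** After DCD-PSGD, CHOCO-SGD [2] obtained the centralized leading term for all contractive compressors. Moniqua [3] avoids replicas through a specially designed modulo quantizer. Our class treats the compressor as a black box and contains none of these methods.

**Direct methods.** QDGD [4] damps the compressed messages. For non-convex objectives, QuanTimed-DSGD [5] obtains $O(T^{-1/3})$, with a constant depending on the spectral gap, and DIMIX [6] approaches that exponent on time-varying graphs. These are the closest results and the best we know for this class. Exchanging model values instead of differences remains attractive when peers change [7].

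**Quantized consensus.** The average-preserving update we use is due to Carli et al. [8]. Decreasing weights are a standard response to communication noise [9]. Our schedule follows the constant-speed principle of finite-time thermodynamics [10]. Our edge weights are a variant of the minimum-degree weights of [11], and our eigenvalue count adapts an argument of Lyons and Oveis Gharan [12].

**Lower bounds.** Oracle lower bounds, with or without compression [13, 14], have leading order $T^{-1/2}$. They cannot separate direct methods from methods with replicas. Drori and Shamir [15] treat single-machine SGD with arbitrary step sizes. We borrow two of their ideas: noise can push a fresh coordinate onto a plateau, and the objective can be bounded below afterwards. The exponent $2/5$ comes from a different mechanism, a conflict between heterogeneity and compression noise.

## 3 Preliminary: direct compression methods

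A **direct method** has the form
$$X_{t+1}=(1-d_t)X_t+C(X_t)B_t-\gamma_tG_t. \tag{1}$$
Here $\gamma_t\ge0$ and $d_t\in\mathbb R$. The real matrix $B_t$ has all row and column sums equal to $d_t$, and its off-diagonal entries are supported on the edges. The schedule is deterministic. It may depend on $T$, the graph and all constants in Assumption 1 below.

The plain method of [1] has $B_t=W$ for a mixing matrix $W$. Damped methods have $B_t=\beta_tW$, or $B_t=\beta_t(W-\operatorname{diag}W)$ when $W$ has constant diagonal. The update of [8] has $B_t=\beta_t(W-I)$.

We call a method **symmetric** if some group of permutations acts transitively on the nodes and commutes with every $B_t$. This covers the rules above with the usual weights on rings, tori, hypercubes and complete graphs. It also covers every sequence of circulant matrices, such as one-peer exponential graphs.

## 4 The optimal rate of direct compression

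We use the noise model under which [1] studies ECD-PSGD, writing $\tilde\sigma^2$ for its $\tilde\sigma^2/2$.

**Assumption 1.** The constants $L,\Delta,\sigma,\zeta,\tilde\sigma$ are positive, and the following hold.

1. **Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
2. **Heterogeneity.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.
3. **Gradient noise.** At $x$, node $i$ obtains a random vector with mean $\nabla f_i(x)$ and variance at most $\sigma^2$.
4. **Compression noise.** $\mathbb EC(z)=z$ and $\mathbb E\|C(z)-z\|^2\le\tilde\sigma^2$ for all $z$.

All calls use independent randomness. Throughout, let
$$\varepsilon_T=\big(L^3\Delta\zeta\tilde\sigma^2/T\big)^{2/5}.$$

### 4.1 Annealed gossip approach

Let $\mathcal L$ be the graph Laplacian with edge weights $w_{il}=1/\deg(i)+1/\deg(l)$, and let $\mu$ be its smallest positive eigenvalue. Put $\varphi(s)=s^2/(1-s)^4$ on $[0,1)$ and $\varphi(1)=\infty$. For a phase length $k$, define
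$$\Theta_j=\min\{\varphi(j/k),1/\mu\},\qquad \theta_j=\Theta_j-\Theta_{j-1},\qquad k_0=\|\mathcal L\|\,\varphi'\big(\varphi^{-1}(1/\mu)\big).$$

> **Algorithm 1: Local SGD with annealed gossip**
>
> **Input:** step size $\gamma$, phase length $k$, horizon $T$.
>
> Repeat $\lfloor T/2k\rfloor$ times:
> 1. Each node takes $k$ local SGD steps of size $\gamma$.
> 2. For $j=k,k-1,\dots,1$, each node broadcasts $C(x^{(i)})$ and uses that same message in the update
> $$x^{(i)}\leftarrow x^{(i)}+\theta_j\sum_{l\sim i}w_{il}\big(C(x^{(l)})-C(x^{(i)})\big).$$
>
> **Output:** the models at a uniformly random SGD round $\hat t$.

**Theorem 1.** *Under Assumption 1, let $k\ge k_0$, $T\ge2k$ and $0<\gamma\le1/(4kL)$. On every connected graph,*
$$\mathbb E\|\nabla f(\bar x_{\hat t})\|^2+L^2\,\mathbb E|X_{\hat t}(I-J)|^2\lesssim\frac{\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{n}+L^2\Big(k^2\gamma^2\zeta^2+k\gamma^2\sigma^2+\frac{\tilde\sigma^2}{k}\Big).$$

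Balancing the terms gives the rate.

**Corollary 2.** *Take $k=\lceil L^2\tilde\sigma^2/\varepsilon_T\rceil$ and $\gamma=\sqrt{\varepsilon_T}/(L\zeta k)$. For all sufficiently large $T$, the left side in Theorem 1 is $\lesssim\varepsilon_T$.*

**Independence of the network.** The graph affects only how large $T$ must be. The consensus term also gives the same guarantee for the model of a random node, so no final exact average is needed.

### 4.2 Matching lower bound

**Theorem 3.** *There is a universal $c>0$ with the following property. Suppose $\varepsilon_T\le\min\{\varepsilon_0,L^2\tilde\sigma^2\}$, where $\varepsilon_0>0$ depends only on $n,L,\Delta,\sigma,\zeta$. For every symmetric direct method there is an instance satisfying Assumption 1 on which, with probability at least $0.99$,*
$$\|\nabla f(x)\|^2\ge c\,\varepsilon_T\qquad\text{for all }t\le T+1\text{ and all }x\in\operatorname{conv}\{x_t^{(1)},\dots,x_t^{(n)}\}.$$

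Algorithm 1 is symmetric on every vertex-transitive graph. On each such graph, the optimal rate of symmetric direct methods is therefore $\Theta(\varepsilon_T)$.

**Theorem 4.** *If in addition every $B_t$ is entrywise nonnegative, then for all sufficiently large $T$ the conclusion of Theorem 3 holds with $\varepsilon_T$ replaced by*
$$\big(L^3\Delta\zeta^2\tilde\sigma^2/(nT)\big)^{1/3}.$$

So no schedule improves the exponent of the damped methods on these graphs. The negative weight that a node gives its own message in Algorithm 1 is essential.

**Origin of the exponent.** Suppress constants and let $\delta$ be the target gradient norm. Our instance allows progress only while the models lie within distance $\delta$ of an axis. Heterogeneity drives them away once the step sizes have summed to $\delta$. Bringing them back through the compressor takes $\delta^{-2}$ rounds. The step sizes spent near the axis must sum to $\delta^{-2}$, which takes $\delta^{-3}$ such cycles, or $\delta^{-5}$ rounds.

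**Linear speedup.** The rate $\varepsilon_T$ does not improve with $n$. To regain linear speedup, the compressor must become finer as $T$ grows, and the theorems locate the threshold. Let $\tilde\sigma=T^{-a}$.

- For $0\le a<1/8$, Theorem 3 gives an error of order at least $T^{-(2+4a)/5}\gg T^{-1/2}$.
- For $a>1/8$, take $\gamma=\sqrt{n\Delta/(L\sigma^2T)}$ and $k=\lceil T^b\rceil$ with $\max\{0,\frac12-2a\}<b<\frac14$. Theorem 1 gives $O(\sigma\sqrt{L\Delta/(nT)})$ for large $T$.

### 4.3 Comparison with ECD-PSGD

ECD-PSGD [1, Eqs. (3)–(4)] starts from $\tilde X_1=X_1$ and iterates $X_{t+1}=\tilde X_tW-\gamma_tG_t$. For $t\ge2$, its replicas are
$$\tilde X_t=\big(1-\tfrac2t\big)\tilde X_{t-1}+\tfrac2t\,C\Big(\big(1-\tfrac t2\big)X_{t-1}+\tfrac t2X_t\Big).$$

**Proposition 5.** *Let $f_i(x)=(x-1)^2/2$ on $\mathbb R$, and let all gradient and compression errors be independent random signs. Let $W$ be doubly stochastic. For every deterministic schedule $\gamma_t\in[0,1]$, ECD-PSGD satisfies*
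$$\mathbb Ef'(\bar x_{t+1})^2\ge\frac{t^{-1/3}}{16n}\qquad(t\ge2).$$
*If $\gamma_t=\gamma\le\alpha/\sqrt T$ for a fixed $\alpha>0$, then*
$$\frac1T\sum_{t\le T}\mathbb Ef'(\bar x_t)^2\ge\frac{(1-o(1))\log T}{8\alpha^2n}.$$

The second bound applies to the step size in Corollary 4 of [1]. It contradicts that corollary, and hence Theorem 3 of [1]. The example does not concern DCD-PSGD.

## 5 Conclusion

Direct compression has its own optimal exponent, $2/5$, between the $1/3$ of damped methods and the $1/2$ of uncompressed training. The upper bound holds on every connected graph. The lower bound uses dimension $O(n^2T^2)$ and worst-case noise, and it covers preset symmetric schedules. Adaptive schedules, and schedules that give nodes different roles, remain open.

---

# Supplemental Materials: Proofs

**Proof organization.** Section A analyzes Algorithm 1. Section B derives both lower bounds from one construction. Section C treats ECD-PSGD. Auxiliary symbols are local to each section.

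## A Analysis for Algorithm 1

We first show that $\mathcal L$ has few small eigenvalues, whatever the graph.

**Lemma 6.** *At most $8n\sqrt\lambda$ eigenvalues of $\mathcal L$ lie in $(0,\lambda]$.*

*Proof.* Let $\Pi$ project onto the corresponding eigenvectors. Fix $i$, and put $h=\Pi e_i$ and $a=h(i)=\|h\|^2$. It suffices to prove $a\le8\sqrt\lambda$, so assume $a>0$.

The set $S=\{v:h(v)>a/2\}$ contains $i$ and has size $s\le4/a$. It omits some node, because $h\perp\mathbf 1$. Take a shortest path $i=v_0,\dots,v_m$ to the set of nodes with a neighbor outside $S$. The path lies in $S$, and so do all neighbors of $v_0,\dots,v_{m-1}$.

A node is adjacent to at most three nodes of a shortest path. Hence
$$\sum_{j<m}\frac1{w_{v_jv_{j+1}}}\le\sum_{j<m}\deg(v_j)\le3s .$$
If $v_m$ has $q\ge1$ neighbors outside $S$, the edges to them have total weight at least $q/(q+s-1)\ge1/s$. These edges contribute at least $(h(v_m)-a/2)^2/s$ to $h^\top\mathcal Lh$. Applying Cauchy–Schwarz along the path and across these edges gives
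$$(a/2)^2\le4s\,h^\top\mathcal Lh\le4s\lambda a\le16\lambda.\qquad\square$$

**Lemma 7.** *Let $k\ge k_0$. A gossip phase taking $X$ to $X'$ preserves the average, and*
$$\mathbb E|X'(I-J)|^2\le e^{-2}\,\mathbb E|X(I-J)|^2+8000\,\tilde\sigma^2/k .$$

*Proof.* The average is preserved because $\mathcal L\mathbf 1=0$. Put $s_j=\varphi^{-1}(\Theta_j)$. The derivative $\varphi'(s)=2s(1+s)/(1-s)^5$ is increasing, and $s_j-s_{j-1}\le1/k$. Thus $\theta_j\le\varphi'(s_j)/k$ and $\theta_j\|\mathcal L\|\le1$.

Writing $Q_j$ for the compression errors,
$$X'=X\prod_{j}(I-\theta_j\mathcal L)-\sum_j\theta_jQ_j\mathcal L\prod_{m<j}(I-\theta_m\mathcal L).$$
On $\mathbf 1^\perp$, the first product has norm at most $e^{-\mu\Theta_k}=e^{-1}$. The columns of each $Q_j$ are conditionally independent and centered. The noise therefore adds at most
$$\tilde\sigma^2\sum_j\theta_j^2\,v(\Theta_{j-1})\le e^2\tilde\sigma^2\sum_j\theta_j^2\,v(\Theta_j),\qquad v(\Theta):=\frac1n\sum_\lambda\lambda^2e^{-2\lambda\Theta},$$
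where the last sum runs over the eigenvalues of $\mathcal L$.

Since $\operatorname{tr}\mathcal L=2n$, we have $v(\Theta)\le1/\Theta$. Lemma 6 and the inequality $\lambda^2e^{-\lambda\Theta}\le4/(e\Theta)^2$ also give
$$v(\Theta)\le\frac4{e^2\Theta^2}\int_0^\infty8\sqrt\lambda\,\Theta e^{-\lambda\Theta}\,d\lambda\le4\Theta^{-5/2}.$$
Using $\varphi'(s)\le4s/(1-s)^5$, we obtain
$$\varphi'(s)^2\,v(\varphi(s))\le16\min\{(1-s)^{-6},4s^{-3}\}\le1024 .$$
The noise contribution is at most $1024e^2\tilde\sigma^2/k\le8000\tilde\sigma^2/k$. $\square$

**Proof of Theorem 1.** Let $M_q$ be the maximum of $(\mathbb E|X_t(I-J)|^2)^{1/2}$ over the $k+1$ states of the $q$-th SGD phase, and let $M_0=0$. Put
$$R=k\gamma\zeta+\gamma\sigma\sqrt k+90\tilde\sigma/\sqrt k .$$
The matrix $\partial f(X)$ of exact local gradients satisfies $|\partial f(X)(I-J)|\le\zeta+L|X(I-J)|$. The gradient errors are martingale differences. Minkowski's inequality and Lemma 7 therefore give
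$$M_q\le\tfrac12M_{q-1}+k\gamma LM_q+R.$$
Since $k\gamma L\le1/4$, induction gives $M_q\le4R$.

In an SGD round, smoothness and $\gamma L\le1$ give
$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\frac\gamma2\mathbb E\|\nabla f(\bar x_t)\|^2+\frac{\gamma L^2}2\mathbb E|X_t(I-J)|^2+\frac{L\gamma^2\sigma^2}{2n}.$$
Gossip rounds leave $\bar x_t$ unchanged, and there are at least $T/4$ SGD rounds. Summing over them,
$$\mathbb E\|\nabla f(\bar x_{\hat t})\|^2\le\frac{8\Delta}{\gamma T}+\frac{L\gamma\sigma^2}{n}+16L^2R^2.\qquad\square$$

**Proof of Corollary 2.** Here $k\asymp T^{2/5}$ and $k\gamma L=\sqrt{\varepsilon_T}/\zeta\to0$, so Theorem 1 applies for large $T$. We have $L^2k^2\gamma^2\zeta^2=\varepsilon_T$ and $L^2\tilde\sigma^2/k\le\varepsilon_T$. Also
$$\frac{\Delta}{\gamma T}\le\frac{2L^3\Delta\zeta\tilde\sigma^2}{T\varepsilon_T^{3/2}}=2\varepsilon_T.$$
The two terms containing $\sigma$ are $o(\varepsilon_T)$. $\square$

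## B Analysis for the lower bounds

### B.1 The hard instance

Fix a smooth nondecreasing $\psi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Fix a smooth nondecreasing $\kappa$ that vanishes on $[0,\frac12]$ and has $\kappa'=1+4\max\psi'$ on $[1,\infty)$. For a scalar $u$ and a vector $y$, let
$$V(u,y)=-u+4\psi(\|y\|)\sin u+\kappa(\|y\|).$$
If $\|y\|\le1$, then $\partial_uV=-1$. Otherwise the radial derivative in $y$ is at least $1$. So for a universal $K$, in every dimension,
$$1\le\|\nabla V\|\le K,\qquad\|\nabla^2V\|\le K .$$
Away from the axis $y=0$ there are barriers: $\partial_uV\ge1$ whenever $\|y\|\ge2$ and $\cos u\ge\frac12$.

For a target gradient norm $\delta$, define
$$\ell=\frac L2,\qquad r=\frac{K\delta}{\ell},\qquad\tau=\frac r\zeta,\qquad H=21(K+1),\qquad M=404\pi K(H+1).$$
The function $U(u,y)=\delta r\,V(u/r,y/r)$ is $\ell$-smooth, and $\delta\le\|\nabla U\|\le K\delta$.

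In this section, "small $\delta$" and $O(\cdot)$ depend only on $n,L,\Delta,\sigma,\zeta$. Both theorems follow from one lemma.

**Lemma 8.** *Fix a symmetric direct method, a small $\delta$ and an integer $k\ge1$. Assume:*

- *(C1) $64nM\delta^2\tau k\le\ell\tilde\sigma^2$;*
- *(C2) $M\delta^2\tau T\le\Delta k$;*
- *(C3) either $\sqrt k\le\tilde\sigma/(48r)$, or every $B_t$ is nonnegative.*

*Then there is an instance satisfying Assumption 1 on which, with probability at least $0.99$, $\|\nabla f\|\ge\delta$ on the convex hull of the local models at every time.*

We now build the instance. Delete all rounds with $B_t=0$ and $\gamma_t=0$, since they do nothing. This preserves (C1)–(C3).

**Charges.** Call round $t$ *large* if $\gamma_t>\tau$. Define its charge by
$$m_t=\begin{cases}\gamma_t&\text{if round }t\text{ is large},\\ \tau\min\{1,kd_t^2\}&\text{otherwise.}\end{cases}$$
Put $S_t=\sum_{j<t}m_j$ and $E_t=M\delta^2m_t$. Charged rounds may cross barriers, but their noise will usually raise the objective by $E_t$.

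**Objective.** Let $\chi(w)$ equal $w^2/2$ for $|w|\le1$, equal $1-(2-|w|)^2/2$ for $1\le|w|\le2$, and equal $1$ beyond. Put
$$h_t(w)=E_t\,\chi\big(w\sqrt{\ell/E_t}\big),\qquad b_t=2\sqrt{E_t/\ell},$$
with $h_t=0$ if $E_t=0$. Then $h_t$ is $\ell$-smooth, $h_t'(0)=h_t'(b_t)=0$, $h_t(b_t)=E_t$ and $(h_t')^2\le2\ell h_t$.

The variable is $x=(u,y,w,z)$, where $y=(y',y'')\in\mathbb R^n\times\mathbb R^{100n^2T^2}$ and $w,z\in\mathbb R^T$. Set
$$f^0(x)=U(u,y)+\sum_th_t(w_t),\qquad f_i^0(x)=f^0(x)+\zeta\langle e_i-\mathbf 1/n,\,y'\rangle. \tag{2}$$
These functions are $\ell$-smooth and satisfy the heterogeneity bound. Also $\|\nabla f^0\|\ge\delta$ everywhere. We analyze the run on (2), and bound the objective below in Section B.4.

**Noise.** There are three independent components. We describe them for round $t$.

1. The compressor adds $\pm\tilde\sigma/2$, with a random sign, to a uniformly random coordinate of $y''$.

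2. If $m_t>0$, each node draws a variable $\nu$ that equals $1$ with probability $1/(1+p_t)$ and $-1/p_t$ otherwise. It has mean $0$ and variance $1/p_t$.
   - In a large round, $p_t=8M\delta^2/(\ell\gamma_t\sigma^2)$, and the gradient oracle adds $-\nu b_t/\gamma_t$ to coordinate $w_t$. The variance is $\sigma^2/2$.
   - Otherwise, $p_t=16M\delta^2\tau k/(\ell\tilde\sigma^2)$, and the compressor adds $\nu b_t/d_t$ to coordinate $w_t$. The variance is at most $\tilde\sigma^2/4$.

3. The oracle and the compressor each add a centered Gaussian to $z_t$, with variances $\sigma^2/2$ and $\tilde\sigma^2/2$ respectively.

The third component is a clock. By symmetry, if $B_t\ne0$ then every column of $B_t$ is nonzero. So after round $t$, almost surely, the last nonzero coordinate of $z$ at every node is $z_t$. The oracle and the compressor can thus read the round number from their input, and their laws need no explicit dependence on time. On inputs with $z_T\ne0$ they add no noise. Both satisfy Assumption 1.

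**Symmetry.** With probability at least $0.995$, the $nT$ coordinates chosen in component 1 are distinct. Work on this event. After relabeling coordinates and flipping signs, node $i$ adds $(\tilde\sigma/2)e_{(t,i)}$ in round $t$.

The dynamics of $(u,y)$ are now deterministic. They are invariant under the group acting simultaneously on the nodes, on the coordinates of $y'$, and on the index $i$ of $(t,i)$. Hence all nodes have the same value $u_t$ and the same norm $\rho_t=\|y_t^{(i)}\|$. Call round $t$ *quiet* if $\rho_t<2r$.

### B.2 Quiet rounds carry little step size

The *mass* of a set of rounds is the sum of its step sizes. Split the rounds into consecutive blocks, closing a block as soon as one of the following holds:

- (a) it has $k$ rounds;
- (b) its total charge is at least $\tau/100$;
- (c) its mass is at least $H\tau$.

Consider the rounds of a block other than its last. None is large, their mass is below $H\tau$, and $\sum d_j^2<1/(100k)$. By Cauchy–Schwarz, they satisfy
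$$\sum|d_j|\le1/10. \tag{3}$$

**Lemma 9.** *If $s<t$ are quiet rounds in one block, then $\sum_{j=s}^{t-1}\gamma_j\le20\tau$.*

*Proof.* Put $A_j=(1-d_j)I+B_j$ and $P_j=A_j\cdots A_{t-1}$, with $P_t=I$. Let $Y_j$ and $Q_j$ be the $y$-parts of the models and of the compression errors. Let $F_j$ have columns $\nabla_yU(u_j,y_j^{(i)})$, so $|F_j|\le K\delta$. Let $Z$ equal $\zeta(I-J)$ on the rows $y'$ and zero elsewhere. For $s\le j\le t$,
$$Y_t=Y_jP_j+\sum_{q=j}^{t-1}\big(Q_qB_q-\gamma_qZ-\gamma_qF_q\big)P_{q+1}. \tag{4}$$

We claim that little mixing occurs between the two rounds:
$$|P_j-I|\le1/4\qquad(s\le j\le t). \tag{5}$$
Whenever (5) holds for all indices above $j$, we have, for small $\delta$,
$$\Big|\sum_{q=j}^{t-1}\gamma_qF_qP_{q+1}\Big|\le H\tau\cdot K\delta\cdot\tfrac54\sqrt n\le\frac r2. \tag{6}$$

If every $B_q$ is nonnegative, then $\|A_q-I\|\le2d_q$. In that case (3) gives $\|P_j-I\|\le e^{1/5}-1<1/4$, which proves (5).

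In the other case of (C3), use backward induction on $j$. Restrict (4) to the rows $(q,i)$ with $j\le q<t$. The matrix $Z$ vanishes on these rows. So does $Y_j$, because no noise has yet entered them and $\nabla_yU$ is parallel to $y$. Each $Q_q$ equals $(\tilde\sigma/2)I$ on its own rows and is zero elsewhere. Since $|Y_t|<2r$, (6) yields
$$\frac{\tilde\sigma}2\Big(\sum_{q=j}^{t-1}|B_qP_{q+1}|^2\Big)^{1/2}\le3r .$$
Now $P_q-P_{q+1}=B_qP_{q+1}-d_qP_{q+1}$. Summing, and using Cauchy–Schwarz and (3),
$$|P_j-I|\le\frac{6r\sqrt k}{\tilde\sigma}+\frac54\cdot\frac1{10}\le\frac14 .$$
This proves (5).

Finally, take $j=s$ in (4), restrict to the rows $y'$, and apply $\frac1n\operatorname{tr}$. Since $\operatorname{tr}(JP_q)=1$, (5) gives
$$\tfrac1n\operatorname{tr}\big((I-J)P_q\big)\ge\tfrac34-\tfrac1n\ge\tfrac14 .$$
We also have $\frac1n\operatorname{tr}(AB)\le|A|\,|B|$ for square matrices. Therefore
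$$\frac\zeta4\sum_{q=s}^{t-1}\gamma_q\le|Y_t|+|Y_s|\,|P_s|+\frac r2\le5r.\qquad\square$$

### B.3 Barriers limit progress

**Lemma 10.** *For every $t\le T+1$,*
$$u_t\le2\pi r+\tfrac M2\,\delta\big(\tau(T/k+1)+S_t\big).$$

*Proof.* Define
$$\mathcal B=\bigcup_{j\in\mathbb Z}\big[(2\pi j-\tfrac12)r,\,(2\pi j+\tfrac12)r\big],\qquad\Phi(u)=\int_0^u\mathbf 1_{\mathcal B}.$$
The function $\Phi$ is nondecreasing and $1$-Lipschitz, and $u\le2\pi\Phi(u)+2\pi r$.

Call a block *regular* if (c) holds and (b) fails. We show that $\Phi$ does not increase across a regular block. Such a block has no large round, so its mass lies in $[H\tau,(H+1)\tau]$. By Lemma 9, its quiet rounds have mass at most $21\tau$. For small $\delta$, the total movement of $u$ in the block is at most $K\delta(H+1)\tau\le r/10$.

If the interval between the first and last values of $u$ misses $\mathcal B$, then $\Phi$ is unchanged. Otherwise $\cos(u/r)\ge1/2$ throughout the block. Each round $j$ that is not quiet then decreases $u$ by at least $\delta\gamma_j$. The net change of $u$ is at most
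$$21K\delta\tau-(H-21)\delta\tau=0 .$$

Now consider the other blocks formed by rounds $1,\dots,t-1$. At most $T/k$ satisfy (a), at most $100S_t/\tau$ satisfy (b), and at most one is unfinished. Each has mass at most $(H+1)\tau$ plus the charge of its last round. Their total mass is thus at most
$$101(H+1)\big(\tau(T/k+1)+S_t\big).$$
Multiplying this by $K\delta$ bounds $\Phi(u_t)$, and the lemma follows. $\square$

### B.4 Bounding the objective from below

Call a round $j$ with $m_j>0$ *successful* if all $n$ nodes draw $\nu=1$. Before round $j$, every node has $w_j=0$. After a successful round, every node has $w_j=b_j$, because the columns of $B_j$ sum to $d_j$. This value then persists, because $h_j'(b_j)=0$.

**Lemma 11.** *For small $\delta$, with probability at least $0.995$,*
$$\sum_{j<t,\ j\text{ successful}}E_j\ge\tfrac M2\delta^2S_t-\tfrac\Delta4\qquad\text{for all }t.$$

*Proof.* Failures are independent and have probabilities $\pi_j\le np_j$. In large rounds, $np_j=O(\delta)$ and $np_jE_j=O(\delta^4)$. In the other rounds, $np_j\le1/4$ by (C1), and $E_j=O(\delta^3)$. Hence $\pi_j\le1/4$ and $\pi_jE_j\le\Lambda$ for some positive $\Lambda=O(\delta^3)$.

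The Dubins–Savage inequality [16] states that a martingale $N_t$ starting at zero, with cumulative conditional variance $V_t$, satisfies
$$\Pr(\exists t:\ N_t\ge a+bV_t)\le\frac1{1+ab}\qquad(a,b>0).$$
Apply it to $N_t=\sum_{j<t}E_j(\mathbf 1[j\text{ fails}]-\pi_j)$, for which $V_t\le\Lambda\sum_{j<t}E_j$. Take $a=\Delta/4$ and $b=1/(4\Lambda)$. Except with probability $O(\delta^3)$, for every $t$ the failed rounds contribute at most $\Delta/4+\frac12\sum_{j<t}E_j$. $\square$

The last ingredient is a truncation by Lasry–Lions regularization [17].

**Lemma 12.** *For any $\ell$-smooth $f^0$, there is a $2\ell$-smooth $f\ge-\Delta$ whose value and gradient agree with those of $f^0$ wherever*
$$f^0(x)-\|\nabla f^0(x)\|^2/(4\ell)\ge-\Delta. \tag{7}$$

*Proof.* Define
$$\phi(p)=\sup_v\big[f^0(p+v)-\ell\|v\|^2\big],\qquad f(x)=\min_p\big[\max\{\phi(p),-\Delta\}+\ell\|x-p\|^2\big].$$
The function $\Psi=\max\{\phi,-\Delta\}+\ell\|\cdot\|^2$ is finite and is a supremum of $\ell$-strongly convex functions. Hence $x\mapsto\Psi^*(2\ell x)$ is convex and $4\ell$-smooth. It follows that $f(x)=\ell\|x\|^2-\Psi^*(2\ell x)$ is $2\ell$-smooth. The definitions also give $f\ge\max\{f^0,-\Delta\}$.

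For $p=x-\nabla f^0(x)/(2\ell)$, the concave maximization defining $\phi(p)$ is solved at $p+v=x$. So $\phi(p)$ equals the left side of (7). When (7) holds, this choice of $p$ gives $f(x)\le f^0(x)$. Then $x$ minimizes $f-f^0$, so the gradients agree as well. $\square$

**Proof of Lemma 8.** With probability at least $0.99$, Lemmas 10 and 11 both apply. Let $x$ lie in the convex hull of the local models at time $t$. Then $u=u_t$, and $w_j=b_j$ for each successful $j<t$. Every other $w_j$ contributes $h_j-(h_j')^2/(4\ell)\ge0$ to the left side of (7). That side is therefore at least
$$-\delta u_t-4\delta r-\frac{K^2\delta^2}{4\ell}+\frac M2\delta^2S_t-\frac\Delta4\ \ge\ -\frac{M\delta^2\tau T}{2k}-\frac\Delta4-O(\delta^2)\ \ge\ -\Delta .$$
The last step uses (C2) and small $\delta$.

Replace $f^0$ in (2) by the function $f$ of Lemma 12. The origin satisfies (7), so $f(0)=0$ and Assumption 1 holds. Use the same random draws for both runs. By induction on $t$, the runs coincide on the event above. At all the points considered, $\|\nabla f\|=\|\nabla f^0\|\ge\delta$. $\square$

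**Proof of Theorem 3.** Take $\delta^2=c\,\varepsilon_T$ and $k=\lfloor(\tilde\sigma/(48r))^2\rfloor$. Since $\varepsilon_T\le L^2\tilde\sigma^2$, a small universal $c$ ensures $k\ge1$. Condition (C3) holds by definition. Condition (C1) holds for small $\delta$, because $\delta^2\tau k/\tilde\sigma^2=O(\delta)$. Finally,
$$\frac{M\delta^2\tau T}{k}\lesssim\frac{\delta^5T}{L^3\zeta\tilde\sigma^2}=c^{5/2}\Delta ,$$
so (C2) holds for a small universal $c$. Apply Lemma 8. $\square$

**Proof of Theorem 4.** Take
$$\delta^2=c\Big(\frac{L^3\Delta\zeta^2\tilde\sigma^2}{nT}\Big)^{1/3},\qquad k=\Big\lfloor\frac{\ell\tilde\sigma^2}{64nM\delta^2\tau}\Big\rfloor .$$
For large $T$, $\delta$ is small and $k\ge1$. Conditions (C1) and (C3) hold, and
$$\frac{M\delta^2\tau T}{k}\lesssim\frac{n\delta^6T}{L^3\zeta^2\tilde\sigma^2}=c^3\Delta .$$
So (C2) holds for a small universal $c$. Apply Lemma 8. $\square$

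## C Why does extrapolation miss its stated rate?

Let $q_t$ be a node's compression error and $e_t=\tilde x_t-x_t$ its replica error. Then $e_1=0$, and
$$e_t=(1-2/t)e_{t-1}+(2/t)q_t\qquad(t\ge2).$$
As [1] shows, $e_t$ has variance $O(1/t)$. The descent argument in [1] also takes its conditional mean to be zero. That mean is in fact $(1-2/t)e_{t-1}$, so successive errors reinforce each other.

**Proof of Proposition 5.** Use bars for averages over nodes, and write $\xi_t$ for the gradient error. Then
$$\bar x_{t+1}-1=(1-\gamma_t)(\bar x_t-1)+\bar e_t-\gamma_t\bar\xi_t .$$
Fix $t\ge2$. Put $c_j=\prod_{m=j+1}^t(1-\gamma_m)$ and $S=\sum_{j=2}^tc_j$. Then $0\le c_1\le\dots\le c_t=1$ and $\gamma_jc_j=c_j-c_{j-1}$.

For $j\ge2$, the error $\bar e_j$ is a convex combination of $\bar q_2,\dots,\bar q_j$. So $\sum_jc_j\bar e_j$ is a combination of fewer than $t$ independent variables of variance $1/n$, with coefficients summing to $S$. Hence
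$$n\,\mathbb Ef'(\bar x_{t+1})^2\ge\frac{S^2}t+\sum_{j=2}^t(c_j-c_{j-1})^2. \tag{8}$$

If $c_1\ge1/2$, then $S\ge t/4$ and the right side is at least $t/16$. Otherwise let $t-a$ be the last index with $c_{t-a}<1/2$. Then $S\ge a/2$, and the sum in (8) is at least $1/(4a)$ by Cauchy–Schwarz. Since $a^2/t+1/a\ge t^{-1/3}$, the first claim follows.

For the second claim, put $\gamma_0=\alpha/\sqrt T$, which is at most $1$ for large $T$. When $t\ge1+1/\gamma_0$,
$$S\ge\frac{1-(1-\gamma_0)^{t-1}}{\gamma_0}\ge\frac1{2\gamma_0}.$$
By (8), $\mathbb Ef'(\bar x_{t+1})^2\ge T/(4\alpha^2nt)$. Summing over $1+\sqrt T/\alpha\le t<T$ and dividing by $T$ completes the proof. $\square$
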